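# A Short Proof of the Optimality Conditions for Higher Order Polyhedral Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demir Sağlam and Mahmudov obtained sufficient conditions of optimality for a Bolza problem with a polyhedral differential inclusion of arbitrary order $s$. We observe that their Euler–Lagrange expression and their $s$ transversality expressions are consecutive terms of one first order recursion. Their theorem then follows by differentiating one scalar function once. As in the original proof, the multiplier is nonnegative and regular enough for integration by parts. No interiority assumption is needed. We also derive their two discrete optimality criteria from Farkas' lemma, after correcting the printed statements. For the discrete-approximation problem, on a grid with at least $2s$ steps, the same recursion replaces all binomial expansions and the equivalence theorem for subdifferentials.

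*2020 Mathematics Subject Classification.* 49K21, 49M25, 34A60, 90C05.

*Keywords.* Polyhedral inclusion, higher order, adjoint recursion, Euler–Lagrange inclusion, transversality.

## 1. Introduction

Let $P_0,\dots,P_{s-1},Q$ be $m\times n$ matrices and let $d\in\mathbb R^m$. Throughout the paper we write
$$P_s=-Q,\qquad F(v_0,\dots,v_{s-1})=\Big\{v_s:\ \sum_{k=0}^{s}P_kv_k\le d\Big\}.$$
Two problems governed by this mapping are studied in [2]. The discrete one is
$$
(PD)\qquad
\begin{aligned}
&\text{minimize }\ \sum_{t=s}^{T-1}f(x_t,t),\\
&x_{t+s}\in F(x_t,\dots,x_{t+s-1}),\quad t=0,\dots,T-s,\\
&x_k=\tilde\theta_k,\quad k=0,\dots,s-1,
\end{aligned}
$$
and the continuous one is
$$
(PC)\qquad
\begin{aligned}
&\text{minimize }\ J(x)=\int_0^1 f(x(t),t)\,dt+\varphi_0\big(x(1),\dots,x^{(s-1)}(1)\big),\\
&x^{(s)}(t)\in F\big(x(t),\dots,x^{(s-1)}(t)\big)\quad\text{a.e. on }[0,1],\\
&x^{(k)}(0)=\theta_k,\quad k=0,\dots,s-1.
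\end{aligned}
$$
The functions $f(\cdot,t)$ and $\varphi_0$ are real-valued and polyhedral, that is, maxima of finitely many affine functions. We write $\partial$ for the subdifferential of convex analysis, and a star on a matrix denotes its transpose. The space $W^{k,1}$ consists of the functions on $[0,1]$ whose derivatives of orders $0,\dots,k-1$ are absolutely continuous. Trajectories of $(PC)$ belong to $W^{s,1}$, and the integral in $J$ is assumed to exist along the feasible ones.

Optimality conditions for higher order inclusions were developed by Mahmudov [3], [5]; see [7], [13] for later variants. Polyhedral problems of orders two and three were treated in [4] and [8]. The paper [2] covers every order. Its main result [2, Theorem 4.1] says that an Euler–Lagrange inclusion, complementary slackness and a transversality condition together imply optimality in $(PC)$.

The proof in [2], formulas (24)–(35) there, treats the adjoint function $x^*$ and the multiplier $\lambda$ separately. Each gets its own higher order integration by parts identity, and the two lists of boundary terms are then merged. The closest shorter argument known to us is [6, Theorem 3.1], for convex Mayer problems. It also uses an $s$-fold integration by parts for $x^*$, together with $s-1$ auxiliary functions. To apply it to $(PC)$ one must in addition evaluate a locally adjoint mapping and account for the running cost.

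Our proof needs none of these steps. With $P_s=-Q$, the terms containing $x^*$ have the same form as the others. The transversality expressions $\psi_1,\dots,\psi_s$ make sense at every time, and the Euler–Lagrange expression is the member $\psi_0$ of the same family. This family satisfies
$$\psi_k+\psi_{k+1}'=-P_k^*\lambda ,$$
and one application of the product rule completes the proof.

The ingredients are classical. The functions $\psi_1,\dots,\psi_s$ are, up to sign, Ostrogradsky's momenta [10], and the resulting identity is a form of Lagrange's identity [1, Chapter 3]. Pairing an adjoint arc with the difference of two trajectories is the sufficiency argument of Mangasarian [9] and Rockafellar [11] for first order problems. A related recursion, for the auxiliary functions of a semilinear problem, appears in [6, formula (14)]. Our contribution is the simplification obtained by reading the conditions of [2] in this way. No theorem from these works is used.

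The sections and the theorem numbers follow [2]. Section 2 treats $(PD)$ by Farkas' lemma. Section 3 treats the discrete approximation of $(PC)$. Section 4 proves the main theorem and **is independent of Sections 2 and 3**. Section 5 gives an example with a discontinuous multiplier. Remarks 2.3, 3.3 and 4.4 explain where our statements differ from the printed ones.

## 2. Polyhedral Programming and the Discrete Problem

We use Farkas' lemma in the following form [12, Corollary 22.3.1]: if the inequalities $\langle c_i,z\rangle\le0$, $i=1,\dots,r$, imply $\langle c,z\rangle\le 0$, then $c$ is a nonnegative combination of $c_1,\dots,c_r$. It gives the standard multiplier rule, whose proof we include.

**Lemma 2.1.** *Let $g$ be a real-valued polyhedral function and let $A\tilde w\le b$. Then $\tilde w$ minimizes $g$ on $\{w:Aw\le b\}$ if and only if there is $\lambda\ge0$ such that*
$$\langle\lambda,A\tilde w-b\rangle=0,\qquad -A^*\lambda\in\partial g(\tilde w).$$

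*Proof.* If $\lambda$ exists, then every feasible $w$ satisfies
$$g(w)-g(\tilde w)\ge-\langle\lambda,A(w-\tilde w)\rangle=\langle\lambda,b-Aw\rangle\ge0.$$

Conversely, let $\tilde w$ be optimal. Let $a_i$ be the gradients of the affine pieces of $g$ active at $\tilde w$, and let $A_j$ be the rows of the active constraints. The inequalities $\langle a_i,h\rangle\le\rho$ and $\langle A_j,h\rangle\le0$ for all $i,j$ imply $\rho\ge0$. Otherwise $\tilde w+\varepsilon h$ would be feasible and have smaller cost for small $\varepsilon>0$. By Farkas' lemma,
$$(0,-1)=\sum_i\mu_i(a_i,-1)+\sum_j\lambda_j(A_j,0),\qquad \mu_i,\lambda_j\ge0.$$
Set the remaining components of $\lambda$ equal to zero. Then $\sum_i\mu_i=1$ and $-A^*\lambda=\sum_i\mu_ia_i\in\partial g(\tilde w)$. $\square$

In both applications, $g$ is a sum of functions of separate blocks of variables. Its subdifferential is then the product of their subdifferentials, as one sees by varying one block at a time and, conversely, by adding the subgradient inequalities.

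We put $f(\cdot,t)=0$ for $t<s$ and for $t=T$, and $\lambda_t=0$ for $t\notin\{0,\dots,T-s\}$.

**Theorem 2.2.** *A feasible trajectory $\{\tilde x_t\}$ is optimal in $(PD)$ if and only if there are vectors $\lambda_t\ge0$ and $x_0^*,\dots,x_T^*$ such that, for $t=0,\dots,T-s$,*
$$x_t^*-\sum_{k=0}^{s-1}P_k^*\lambda_{t-k}\in\partial f(\tilde x_t,t),\tag{1}$$
$$x_{t+s}^*=Q^*\lambda_t,\qquad\Big\langle\sum_{k=0}^sP_k\tilde x_{t+k}-d,\ \lambda_t\Big\rangle=0,\tag{2}$$
*and the following transversality conditions hold:*
$$x^*_{T-s+r}-\sum_{j=0}^{s-1-r}P_{r+j}^*\lambda_{T-s-j}\in\partial f(\tilde x_{T-s+r},T-s+r)\quad(1\le r\le s-1),\qquad x_T^*=0.$$

*Proof.* The transversality conditions are (1) for $t=T-s+1,\dots,T$, with the zero terms deleted. For $t<s$, relation (1) merely defines $x_t^*$.

Write the constraints as $Aw\le b$ in the free variables $w=(x_s,\dots,x_T)$. The block of $-A^*\lambda$ corresponding to $x_t$ is $-\sum_{k=0}^sP_k^*\lambda_{t-k}$. With $x_t^*=Q^*\lambda_{t-s}$, this is the left side of (1). Hence (2), together with (1) for $t=s,\dots,T$, is exactly the criterion of Lemma 2.1. $\square$

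**Remark 2.3.** In [2, Theorems 2.2 and 3.2] the adjoint vectors are also required not to vanish simultaneously. This is not needed for sufficiency, and it must be dropped for necessity. Indeed, if the cost is zero, a trajectory satisfying all the inequalities strictly is optimal, and it forces $\lambda=0$ and $x^*=0$.

## 3. Necessary and Sufficient Conditions for the Discrete-Approximation Problem

Let $\delta=1/N$ with an integer $N\ge2s$. Put $\tau=1-(s-1)\delta$ and $\Gamma=\{0,\delta,\dots,1-s\delta\}$, and let
$$\Delta x(t)=\frac{x(t+\delta)-x(t)}{\delta},\qquad\nabla x(t)=\Delta x(t-\delta).$$
The discrete approximation of $(PC)$ is the following problem for functions on $\{0,\delta,\dots,1\}$:
$$
(PDA)\qquad
\begin{aligned}
&\text{minimize }\ \sum_{t\in\Gamma}\delta f(x(t),t)+\varphi_0\big(x(\tau),\dots,\Delta^{s-1}x(\tau)\big),\\
&\sum_{k=0}^sP_k\Delta^kx(t)\le d\quad(t\in\Gamma),\qquad\Delta^kx(0)=\theta_k\quad(0\le k\le s-1).
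\end{aligned}
$$
Given $\lambda:\Gamma\to\mathbb R^m$, extend it by zero to negative times and define
$$\psi_{s+1}=0,\qquad\psi_k+\nabla\psi_{k+1}=-P_k^*\lambda,\quad k=s,\dots,0.\tag{3}$$
Thus $\psi_k=-\sum_{i=k}^s(-\nabla)^{i-k}P_i^*\lambda$.

**Lemma 3.1.** *If a grid function $y$ vanishes at $0,\delta,\dots,(s-1)\delta$, then*
$$-\delta\sum_{t\in\Gamma}\Big\langle\lambda(t),\sum_{k=0}^sP_k\Delta^ky(t)\Big\rangle=\delta\sum_{t\in\Gamma}\langle\psi_0(t),y(t)\rangle+\sum_{k=1}^s\big\langle\psi_k(1-s\delta),\Delta^{k-1}y(\tau)\big\rangle .$$

*Proof.* Put $W(t)=\sum_{k=1}^s\langle\psi_k(t-\delta),\Delta^{k-1}y(t)\rangle$. The product rule
$$\Delta\langle p(t-\delta),z(t)\rangle=\langle\nabla p(t),z(t)\rangle+\langle p(t),\Delta z(t)\rangle$$
and (3) give, on $\Gamma$,
$$\langle\psi_0,y\rangle+\Delta W=\sum_{k=0}^s\langle\psi_k+\nabla\psi_{k+1},\Delta^ky\rangle=-\Big\langle\lambda,\sum_{k=0}^sP_k\Delta^ky\Big\rangle .$$
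Multiply by $\delta$, sum over $\Gamma$ and use $W(0)=0$. $\square$

**Theorem 3.2.** *Let $N\ge 2s$. A feasible trajectory $\tilde x$ is optimal in $(PDA)$ if and only if there is $\lambda\ge0$ on $\Gamma$ such that, with $x^*(t+s\delta)=Q^*\lambda(t)$,*
$$(-1)^s\Delta^sx^*(t)\in\sum_{k=0}^{s-1}(-1)^kP_k^*\Delta^k\lambda(t-k\delta)+\partial f(\tilde x(t),t),\quad t=s\delta,\dots,1-s\delta,\tag{4}$$
$$\Big\langle\sum_{k=0}^sP_k\Delta^k\tilde x(t)-d,\ \lambda(t)\Big\rangle=0,\quad t\in\Gamma,\tag{5}$$
$$(\xi_1,\dots,\xi_s)\in\partial\varphi_0\big(\tilde x(\tau),\dots,\Delta^{s-1}\tilde x(\tau)\big),\tag{6}$$
*where*
$$\xi_k=(-1)^{s-k}\Delta^{s-k}x^*\big(1-(s-k)\delta\big)+\sum_{j=1}^{s-k}(-1)^jP_{k+j-1}^*\Delta^{j-1}\lambda\big(1-(s+j-1)\delta\big).$$

*Proof.* The initial conditions fix the first $s$ values of $x$. Its last $s$ values correspond bijectively and linearly to $x(\tau),\dots,\Delta^{s-1}x(\tau)$. We may therefore take
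$$w=\big(x(s\delta),\dots,x(1-s\delta);\ x(\tau),\dots,\Delta^{s-1}x(\tau)\big)$$
as the free variables. The cost is then a sum over separate blocks, the last $s$ entries forming one block.

Write the constraints, multiplied by $\delta$, as $Aw\le b$. Lemma 3.1 says that
$$-A^*\lambda=\big(\delta\psi_0(s\delta),\dots,\delta\psi_0(1-s\delta);\ \psi_1(1-s\delta),\dots,\psi_s(1-s\delta)\big).$$
Since $\nabla^j\lambda(t)=\Delta^j\lambda(t-j\delta)$, condition (4) reads $\psi_0(t)\in\partial f(\tilde x(t),t)$, and $\xi_k=\psi_k(1-s\delta)$. Hence (4)–(6) are the criterion of Lemma 2.1. $\square$

**Remark 3.3.** The relation between $x^*$ and $\lambda$ is formula (20) of [2]. Apart from Remark 2.3, Theorem 3.2 makes two corrections to the printed statement. In both examples below, $n=m=Q=1$, and $f$, $d$ and the initial data are zero.

First, the printed statement imposes (5) and $\lambda\ge0$ only for $t\ge s\delta$. Take $s=1$, the constraint $\Delta x\ge0$, $\varphi_0(z)=z$ and $\lambda\equiv1$. A trajectory that increases at the first step and is constant afterwards satisfies the printed conditions, but it is not optimal.

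Second, the sum in $\xi_k$ is printed with $P_j^*\Delta^{j-1}\lambda(1-(j+s-k)\delta)$. This agrees with our formula for $k=1$ and $k=s$, but not in general. Take $s=3$, the constraint $2\Delta x\le\Delta^3x$, and $\varphi_0(z)=-2z_1-2z_2+z_3$. The printed conditions hold for $\tilde x=0$ and $\lambda\equiv1$. Now let $\Delta^3x-2\Delta x$ equal $1/\delta$ at $t=0$ and vanish afterwards. Summation gives $\Delta^2x(\tau)-2x(\tau)=1$. By induction $\Delta^2x(t)\ge1$ for $t\ge\delta$, so $\Delta x(\tau)\ge1-3\delta$. The cost of $x$ is at most $6\delta-1$, so $\tilde x$ is not optimal when $N>6$.

## 4. Sufficient Conditions for the Higher Order Differential Inclusion

The following is the main theorem of [2], without the assumption that the trajectory lies in the interior of $\operatorname{dom}F$.

**Theorem 4.1.** *Let $\tilde x$ be feasible in $(PC)$. Let $\lambda:[0,1]\to\mathbb R^m$ be nonnegative, with $P_k^*\lambda\in W^{k,1}$ for $k=1,\dots,s$, and put $x^*=Q^*\lambda$. Suppose that*

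$$(a)\quad(-1)^sx^{*(s)}(t)\in\sum_{k=0}^{s-1}(-1)^k(P_k^*\lambda)^{(k)}(t)+\partial f(\tilde x(t),t)\quad\text{a.e.},$$

$$(b)\quad\Big\langle\sum_{k=0}^{s-1}P_k\tilde x^{(k)}(t)-Q\tilde x^{(s)}(t)-d,\ \lambda(t)\Big\rangle=0\quad\text{a.e.},$$

$$(c)\quad\big(\psi_1(1),\dots,\psi_s(1)\big)\in\partial\varphi_0\big(\tilde x(1),\dots,\tilde x^{(s-1)}(1)\big),$$

*where*
$$\psi_k=(-1)^{s-k}x^{*(s-k)}+\sum_{i=k}^{s-1}(-1)^{i+k-1}(P_i^*\lambda)^{(i-k)}.$$
*Then $\tilde x$ is optimal.*

*Proof.* Since $P_s=-Q$, we have $\psi_k=-\sum_{i=k}^s(-1)^{i-k}(P_i^*\lambda)^{(i-k)}$. Use this formula also for $k=0$, and put $\psi_{s+1}=0$. Then (a) reads $\psi_0(t)\in\partial f(\tilde x(t),t)$, and
$$\psi_k+\psi_{k+1}'=-P_k^*\lambda\quad\text{a.e.},\qquad k=0,\dots,s,\tag{7}$$
because the terms with $i>k$ cancel.

Let $x$ be feasible, and put $y=x-\tilde x$ and $W=\sum_{k=1}^s\langle\psi_k,y^{(k-1)}\rangle$. The function $W$ is absolutely continuous. The product rule, (7) and (b) give
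$$\langle\psi_0,y\rangle+W'=\sum_{k=0}^s\langle\psi_k+\psi_{k+1}',y^{(k)}\rangle=\Big\langle\lambda,\ d-\sum_{k=0}^sP_kx^{(k)}\Big\rangle\ge0\quad\text{a.e.}$$
Hence $f(x(t),t)-f(\tilde x(t),t)\ge\langle\psi_0(t),y(t)\rangle\ge-W'(t)$ a.e., and so
$$\int_0^1\big(f(x(t),t)-f(\tilde x(t),t)\big)\,dt\ge W(0)-W(1).\tag{8}$$
The initial conditions give $W(0)=0$. By (c), the terminal cost of $x$ minus that of $\tilde x$ is at least $W(1)$. Adding this to (8) gives $J(x)\ge J(\tilde x)$. $\square$

No boundary condition was used to obtain (8), so endpoint constraints need no further computation. For a convex set $C$ and $z\in C$, let $K_C^*(z)=\{p:\langle p,v-z\rangle\ge0\text{ for all }v\in C\}$.

**Corollary 4.2.** *Replace the initial conditions in $(PC)$ by $x^{(k)}(0)\in G_k$ and $x^{(k)}(1)\in H_k$, $k=0,\dots,s-1$, where $G_k,H_k$ are polyhedral sets. Theorem 4.1 remains true if (c) is replaced by the following condition: for some $\zeta\in\partial\varphi_0(\tilde x(1),\dots,\tilde x^{(s-1)}(1))$ and all $k=1,\dots,s$,*
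$$\psi_k(0)\in K^*_{G_{k-1}}\big(\tilde x^{(k-1)}(0)\big),\qquad\zeta_k-\psi_k(1)\in K^*_{H_{k-1}}\big(\tilde x^{(k-1)}(1)\big).$$

*Proof.* The first inclusions give $W(0)\ge0$. The difference of the terminal costs is at least $\sum_k\langle\zeta_k,y^{(k-1)}(1)\rangle$, which is at least $W(1)$ by the second inclusions. Add (8). $\square$

The choice $\zeta_k=(-1)^{s-k}x^{*(s-k)}(1)$ yields [2, Corollary 4.2]. The case $s=2$ of Theorem 4.1 is the result of [4] quoted as [2, Corollary 4.3].

One may also take (7) as the hypothesis, so that $\lambda$ is never differentiated. This gives the classical first order condition [11] for the state $(x,\dots,x^{(s-1)})$.

**Corollary 4.3.** *Let $\tilde x$ be feasible in $(PC)$ and let $\lambda\ge0$ satisfy (b). Suppose that absolutely continuous functions $\psi_1,\dots,\psi_s$ and a selection $\psi_0(t)\in\partial f(\tilde x(t),t)$ satisfy (7), with $\psi_{s+1}=0$, and the inclusion (c). Then $\tilde x$ is optimal.*

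*Proof.* The second paragraph of the proof of Theorem 4.1 uses only these properties. $\square$

**Remark 4.4.** The sign and regularity assumptions on $\lambda$ are not spelled out in the statement of [2, Theorem 4.1], but its proof relies on them. It uses $\lambda\ge0$ to obtain formula (27) there. Its integrations by parts treat the derivatives of $x^*$ of order less than $s$, and those of $\lambda$ of order less than $s-1$, as absolutely continuous. This implies our regularity assumption. If only the combinations actually integrated in [2] are assumed absolutely continuous, then so are $\psi_1,\dots,\psi_s$, and Corollary 4.3 applies.

Neither assumption can simply be omitted. Take $s=2$, the scalar constraint $x''\ge0$ with $Q=1$, zero initial data, $f=0$ and $\tilde x=0$. Conditions (a)–(c) hold for $\lambda\equiv-1$ and $J(x)=-x'(1)$. With derivatives understood only almost everywhere, they also hold for $\lambda(t)=|t-\frac12|$ and
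$$J(x)=-x(1)+\tfrac12x'(1)=\int_0^1\big(t-\tfrac12\big)x''(t)\,dt.$$
In both cases $J$ takes negative values on feasible trajectories, so $\tilde x$ is not optimal.

## 5. An Application

The multiplier may jump when the active constraint changes. The recursion (7) can still be used in this situation.

**Example 5.1.** Minimize $x'(1)$ subject to
$$x''\ge1,\qquad x''\ge1+x',\qquad x(0)=0,\quad x'(0)=-\tfrac12 .$$
Here $s=2$, $f=0$, $P_0=0$, $P_1=(0,1)^*$, $Q=(1,1)^*$ and $d=(-1,-1)^*$. Conditions (7) and (c) become
$$\psi_1'=0,\qquad\psi_1+\psi_2'=-\lambda_2,\qquad\psi_2=\lambda_1+\lambda_2,\qquad\psi_1(1)=0,\quad\psi_2(1)=1.\tag{9}$$
Feasibility, (b) and (9) hold for $\psi_1=0$ and the functions in the table.

| | $\tilde x'(t)$ | $\lambda(t)$ | $\psi_2(t)$ |
|---|---|---|---|
| $0\le t<\frac12$ | $t-\frac12$ | $(\sqrt e,\,0)$ | $\sqrt e$ |
| $\frac12\le t\le1$ | $e^{t-1/2}-1$ | $(0,\,e^{1-t})$ | $e^{1-t}$ |

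By Corollary 4.3, $\tilde x$ is optimal and the minimum is $\sqrt e-1\approx0.6487$.

Condition (b) forces $\lambda_2=0$ a.e. on $(0,\frac12)$ and $\lambda_1=0$ a.e. on $(\frac12,1)$. Then (9) determines $\lambda$ almost everywhere. Since $P_1^*\lambda=\lambda_2$ jumps at $t=\frac12$, no multiplier for $\tilde x$ has the regularity required in Theorem 4.1.

## 6. Conclusions

The Euler–Lagrange inclusion and the transversality condition for $(PC)$ are both statements about the solution of the recursion (7). For every order $s$, their sufficiency follows from the product rule and the subgradient inequality. The backward difference version (3) of this recursion computes the transpose of the constraint matrix of $(PDA)$. The necessary and sufficient conditions for that problem are then the ordinary multiplier rule.
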